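\documentclass[a4paper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\tr{\mathop{\rm Tr}\nolimits}
\def\re{\mathop{\rm Re}\nolimits}
\def\im{\mathop{\rm Im}\nolimits}
\def\E{\mathbf{E}}
\def\G{\mathcal{G}}
\def\cS{\mathcal{S}}
\def\lo{\mathrm{l.o.}}

\title{\LARGE \bf Global Robust Stability of Optical Parametric Amplifiers\\ in Linear Quantum Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies optical parametric amplifiers which are embedded in a linear quantum network and subject to smooth sector bounded Hamiltonian perturbations. The cubic Hamiltonian of each amplifier is retained exactly. It is assumed that different amplifiers interact only through other modes of the network, and that the two modes of an amplifier have no dissipative cross coupling. If the signal and pump decay rates of each amplifier satisfy $2\kappa_1+\kappa_2>0$, then global robust stability follows from a bounded real inequality in which the signal modes are deleted and the couplings between the pumps and the network are divided by three. These conditions are also necessary when the pumps are resonant, have no linear coupling to other modes, and the perturbations act on the amplifier modes only. In particular, the exact stability margin of a lossy resonant amplifier depends on its pump linewidth alone. The factor of three comes from quantum fluctuations: a linear loop around the pump can have any gain below nine times the small gain bound, although the mean field equations may then have exponentially growing solutions.
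\end{abstract}

\section{Introduction}
Robust stability conditions are known for many open quantum systems given by a triple $(S,L,H)$ of scattering, coupling and Hamiltonian parameters \cite{GJ09}. The small gain and Popov conditions of \cite{PUJ,JPU,PKerr,SVP} start from a stable linear quantum system and treat the nonlinear part of the Hamiltonian as a sector bounded uncertainty. The paper \cite{P13} applies this approach to the optical parametric amplifier (OPA), in which a $\chi^{(2)}$ crystal couples a signal mode, with decay rate $\kappa_1$, to a second harmonic pump mode, with decay rate $\kappa_2$. The Hamiltonian of the crystal is cubic and obeys no global sector bound. The analysis in \cite{P13} therefore holds in a bounded region of a semi-classical phase space, whose size is governed by $\min\{\kappa_1,\kappa_2\}$. It leaves open which perturbations, and which coherent feedback loops such as that of \cite{GW09}, actually destabilize the quantum OPA.

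In this paper, the crystal is part of the nominal system, and we show that it has a strong stabilizing effect. We allow any number of OPAs in a linear quantum network, provided that no two are directly coupled and that the two modes of an OPA have no dissipative cross coupling. The perturbations are sector bounded and have bounded derivatives of order two and higher. There are three main results.
\begin{enumerate}
\item If $2\kappa_1+\kappa_2>0$ for each OPA, then the signal modes can be deleted from the robust stability problem (Theorem \ref{T1}). They may have gain, and their squeezing, detuning and coupling to the network may be arbitrarily large.
\item The resulting conditions are necessary and sufficient if the pumps are resonant and linearly uncoupled, and the perturbations act on the OPA modes only (Theorem \ref{T2}). For the OPA of \cite{P13} with a perturbation of gain $1/\gamma$, the exact condition is $\gamma>2/\kappa_2$.
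\item Couplings between a pump and the network count with only one third of their strength. This gives quantum systems which are stable although their mean field equations have exponentially growing solutions (Corollary \ref{C2}). We do not prove that the constant $1/3$ is optimal.
\end{enumerate}

The following informal picture explains the proofs. At a large amplitude $R$, dissipation drives the cubic Hamiltonian towards its zero level. On this level, the OPA waits near a saddle point at which the signal vanishes, emits a short signal pulse which reverses the sign of the pump, and waits again. Thus the signal is negligible on average. The network can keep the state a distance of order $R$, measured in action, from one of the two saddles. The uncertainty principle prevents it from being closer than order one to the other. The two waiting times are then at worst in the ratio $\log(R^2/1):\log(R^2/R)=2:1$. Hence the average pump field is at most one third of its amplitude.

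Several ingredients come from earlier work. The decay of the cubic invariant, the pulsing motion and its sensitivity to noise are familiar in classical three wave models \cite{VR76,HP90}; see also \cite{SH90}. Lyapunov functions corrected by averaging over a fast conservative flow are used for classical diffusions in \cite{HM09}, and \cite{BL24} uses the instability of undamped motions to obtain stationary measures. Logarithmic bounds on concentration at a hyperbolic point are standard in semiclassical analysis \cite{CP94,BZ04}. For quantum systems, Weyl quantized perturbations were introduced in \cite{SVP}, moment bounds based on powers of the number operator are developed in \cite{GMR24}, and \cite{RRS} proves convergence to a code space for a particular driven OPA with a lossless signal mode. To our knowledge, no earlier work gives a necessary and sufficient condition for an OPA in a network, or a quantum small gain margin exceeding the mean field one.

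\section{Robust Stability of Uncertain Quantum Networks with Cubic Hamiltonians}
We consider $n$ modes with quadratures $x\in\mathbb R^{2n}$. For a function $v(x)$, we write $\hat v$ for its Weyl quantization and $\langle v\rangle=\tr(\rho\hat v)$ for its expectation in a state $\rho$. The commutation relations are $[\hat x,\hat x^T]=\imath\Theta$, where $\Theta$ is block diagonal with blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. There are $p$ OPAs. The $j$th has a signal mode $a_j$ and a pump mode $b_j$, with quadrature pairs $x_{a_j}$ and $x_{b_j}$. Thus $x_{a_j}=\sqrt2(\re a_j,\im a_j)^T$, and similarly for $b_j$. The quadratures of all other modes form the vector $x_0$.

The system is defined by $S=I$ and
\begin{equation}\label{sys}
L=Nx,\qquad H=\tfrac12x^TMx+\ell^Tx+\sum_{j=1}^pH_j+\sum_{j=1}^pf_j(E_jx),\qquad
H_j=\imath\chi_j\big(b_j^*a_j^2-(a_j^*)^2b_j\big).
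\end{equation}
Here $N$ is a complex matrix, $M$ is real and symmetric, the real vector $\ell$ represents coherent drives, the $E_j$ are real matrices, and $\chi_j>0$. Fix $\gamma>0$ and non-negative constants $\delta_1,\delta_2,\ldots$ with $\delta_2\ge1/\gamma$. The uncertainty set $\mathcal W$ consists of the tuples $f=(f_1,\ldots,f_p)$ of smooth real functions such that
\begin{equation}\label{sector}
f_j(0)=0,\qquad |\nabla f_j(z)|^2\le\gamma^{-2}|z|^2+\delta_1,\qquad |\partial^\beta f_j(z)|\le\delta_{|\beta|}\quad(|\beta|\ge2).
\end{equation}
The constant $\gamma$ is normalized as in \cite{P13}, but we bound all higher derivatives and not only second ones.

The drift matrix of the linear part is $A=\Theta(M+\im N^\dagger N)$. Its blocks are indexed by $0$, $a_j$ and $b_j$. We define the net decay rates
\[
\kappa_{1j}=-\tr A_{a_ja_j},\qquad\kappa_{2j}=-\tr A_{b_jb_j},
\]
which may have either sign. The following assumption is in force throughout.

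\begin{assumption}\label{A1}
The blocks of $A$ which join modes of two different OPAs are zero. For each $j$, the $(a_j,b_j)$ block of $\im N^\dagger N$ is zero, and $E_jx$ depends only on $x_0$, $x_{a_j}$ and $x_{b_j}$.
\end{assumption}

The condition on $N$ holds whenever no external field couples to both modes of an OPA. The generator $\G$ of the system is defined by
\[
\widehat{\G v}=-\imath[\hat v,\hat H]+\tfrac12\hat L^\dagger[\hat v,\hat L]+\tfrac12[\hat L^\dagger,\hat v]\hat L .
\]
The mean field equations are $\dot x=Zx$, where $Z=Z_0+\sum_jY_j$ and
\[
Z_0=\Big(Ax+\Theta\ell+\Theta\sum_jE_j^T\nabla f_j(E_jx)\Big)\cdot\nabla,\qquad
Y_ja_j=-2\chi_ja_j^*b_j,\qquad Y_jb_j=\chi_ja_j^2 .
\]
The vector field $Y_j$ has no other components. Let $\Lambda$ be one plus the total photon number operator, with each pump photon counted twice. A state is called \emph{regular} if $\tr(\rho\Lambda^r)<\infty$ for all $r$. The evolution $\rho_t$ is constructed in Lemma \ref{L2}. We use the stability notion of \cite{PUJ,P13}.

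\begin{definition}\label{D1}
The system (\ref{sys}) is \emph{robustly mean square stable} if there are constants $c_1,c_2>0$ and $c_3\ge0$ such that
\[
\langle|x|^2\rangle_t\le c_1e^{-c_2t}\langle|x|^2\rangle_0+c_3
\]
for all $f\in\mathcal W$, all initial states and all $t\ge0$.
\end{definition}

Let $y=(x_0,x_{b_1},\ldots,x_{b_p})$. Obtain $\bar A$ and $\bar\Theta$ from $A$ and $\Theta$ by deleting the rows and columns of the signal modes, and obtain $\bar E_j$ from $E_j$ by deleting these columns. For a symmetric matrix
\begin{equation}\label{Pform}
P={\rm diag}(P_0,\pi_1I_2,\ldots,\pi_pI_2)>0,
\end{equation}
define
\[
\Psi=\bar A^TP+P\bar A+\sum_j\big(P\bar\Theta\bar E_j^T\bar E_j\bar\Theta^TP+\gamma^{-2}\bar E_j^T\bar E_j\big).
\]
By Assumption \ref{A1}, the only off-diagonal blocks of $\Psi$ are those which join $x_0$ to a pump. Let $\Psi_{1/3}$ be the matrix $\Psi$ with these blocks divided by three.

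\begin{theorem}\label{T1}
Suppose that Assumption \ref{A1} holds, that $2\kappa_{1j}+\kappa_{2j}>0$ for all $j$, and that $\Psi_{1/3}<0$ for some $P$ of the form (\ref{Pform}). Then the system (\ref{sys}) is robustly mean square stable. Moreover, for each $r>0$ there are $c_1,c_2,c_3>0$, independent of $f\in\mathcal W$ and of the initial state, such that
\begin{equation}\label{moments}
\tr(\rho_t\Lambda^r)\le c_1e^{-c_2t}\tr(\rho_0\Lambda^r)+c_3\qquad\forall t\ge0 .
\end{equation}
\end{theorem}

The conditions do not involve the $\chi_j$ or the drives, and the signal modes enter only through the numbers $\kappa_{1j}$. The proof constructs a non-quadratic Lyapunov operator in a sequence of lemmas.

Let $\cS^m$ be the set of smooth functions whose derivatives of every order, including order zero, are $O((1+|x|)^m)$. All functions which we quantize belong to some $\cS^m$. The letter $C$ denotes a constant which may change from line to line. All constants and $\cS^m$ bounds are uniform in $f\in\mathcal W$ and in the state. For a regular state, $\E$ denotes expectation with respect to its Husimi density. This is a probability density, and
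\[
\E v=\langle v*\Gamma\rangle,\qquad\Gamma(x)=\pi^{-n}e^{-|x|^2}.
\]
For integers $r\ge0$, the quantities $\E(1+|x|^2)^r$ and $\tr(\rho\Lambda^r)$ agree up to constant factors. The first lemma collects standard facts from the Weyl calculus; see \cite[Chapter 4]{Zw}.

\begin{lemma}\label{L1}
Let $\omega>0$ satisfy $\omega(x)\le K\omega(x')(1+|x-x'|)^K$ for all $x,x'$. There are $C$ and $d$, depending only on $K$ and $n$, for which (i) and (ii) hold in every regular state.

(i) If $|\partial^\beta v|\le\omega$ for $|\beta|\le d$, then $|\langle v\rangle|\le C\E\omega$. If $|\partial^\beta v|\le\omega$ for $2\le|\beta|\le d+2$, then $|\langle v\rangle-\E v|\le C\E\omega$.

(ii) Write $x=(x_a,\xi)$, where $x_a$ belongs to one mode, and let $\omega$ depend only on $\xi$. If $\|\partial_\xi^\beta v(\cdot,\xi)\|_{L^2}\le\omega(\xi)$ for $|\beta|\le d$, then $|\langle v\rangle|\le C\E\omega$.

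(iii) If the second derivatives of $v$ lie in $\cS^m$, $m\ge0$, then $\G v-Zv\in\cS^m$. If the $f_j$ are quadratic, then $\G v-Zv$ is a constant coefficient combination of second and third derivatives of $v$.
\end{lemma}

{\em Proof:}
The matrix element of $\hat v$ between coherent states at $x$ and $x'$ is the integral of $v$ against a Gaussian centered at $(x+x')/2$, oscillating with frequency $\Theta(x-x')$. Integration by parts bounds it by $C\sqrt{\omega(x)\omega(x')}(1+|x-x'|)^{-2n-1}$. Resolving the identity in coherent states and applying the Schur test gives the first claim in (i). The second follows by applying the first to $v*\Gamma-v$, using Taylor's formula. For (ii), use coherent states in $\xi$ only. The matrix elements are then operators on the remaining mode, and the norm of a Weyl operator is at most its Hilbert--Schmidt norm, which is a constant times the $L^2$ norm of its symbol.

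For (iii), the Weyl product with a polynomial is a finite expansion, and this handles all terms except the $f_j$. For these, the remainder after the Poisson bracket term is a bilinear expression in the second derivatives of $f_j$ and $v$, which is continuous from $\cS^0\times\cS^m$ to $\cS^m$.
\hfill$\Box$

\begin{lemma}\label{L2}
For each regular initial state, the master equation has a unique solution with all moments locally bounded in time. This solution satisfies $\frac{d}{dt}\langle v\rangle=\langle\G v\rangle$, and $\tr(\rho_t\Lambda^r)\le e^{C_rt}\tr(\rho_0\Lambda^r)$ for integers $r\geq0$. The solution maps extend to a completely positive, trace preserving semigroup.
\end{lemma}

{\em Proof:}
Compress $\hat H$ and $\hat L$ to the spectral subspace $\Lambda\le l$. Since each $\hat H_j$ commutes with $\Lambda$, the operator $[\hat H,\Lambda]$ has a symbol in $\cS^2$. Also, $\hat L$ and $[\hat L,\Lambda]$ have symbols in $\cS^1$. For $v\in\cS^m$, the operator $\Lambda^s\hat v\Lambda^{-s-m/2}$ is bounded for every real $s$. Hence the truncated generators map $\Lambda^r$ to an operator which is at most $C_r\Lambda^r$, with $C_r$ independent of $l$. This gives the moment bounds for the truncated solutions.

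On states with a bounded moment of sufficiently high order, the right hand sides of the truncated master equations converge uniformly in trace norm to the untruncated one. Duhamel's formula and trace norm contractivity now show that the truncated solutions form a Cauchy sequence, and that they converge to any solution with locally bounded moments. The moment bounds allow all of the remaining claims to pass to the limit.
\hfill$\Box$

Given $P$ as in (\ref{Pform}), define
\[
W=1+y^TPy+\sum_j\pi_j|a_j|^2 .
\]
Then $W$ is comparable to $1+|x|^2$. Also $Y_jW=0$, since $Y_j$ conserves $|a_j|^2+2|b_j|^2$. When a single OPA is under discussion, we drop its index and write
\[
n_a=|a|^2,\qquad n_b=|b|^2,\qquad b^*a^2=s+\imath h,\qquad\lambda=\kappa_1+\kappa_2/2 .
\]
Thus $H_j=-2\chi h$ and $s^2+h^2=n_a^2n_b$. Direct differentiation gives
\[
Yn_a=-4\chi s,\qquad Yn_b=2\chi s,\qquad Ys=\chi n_a(n_a-4n_b),\qquad Yh=0,\qquad Ya^2=-4\chi n_ab .
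\]
Using also $sa^2=n_a^2b+\imath ha^2$, we obtain two identities for a constant $\mu>0$:
\begin{align}
\frac1\chi Y\frac{s}{n_a+\mu}&=\frac{n_a^2}{n_a+\mu}-\frac{4n_bn_a\mu}{(n_a+\mu)^2}-\frac{4h^2}{(n_a+\mu)^2},\label{id1}\\
\frac1\chi Y\frac{a^2}{n_a+\mu}&=-\frac{4bn_a\mu}{(n_a+\mu)^2}+\frac{4\imath ha^2}{(n_a+\mu)^2}.\label{id2}
\end{align}

\begin{lemma}\label{L3}
For each OPA, there is a quadratic form $Q$ such that $k=H_j+f_j(E_jx)+Q$ satisfies
\begin{equation}\label{Zk}
Zk+\lambda k\in\cS^2 .
\end{equation}
\end{lemma}

{\em Proof:}
Let $x_o=(x_a,x_b)$ and
\[
Q=\tfrac12x_o^TM_{oo}x_o+x_o^T(M+\im N^\dagger N)_{o0}\,x_0 .
\]
The matrix $\im N^\dagger N$ is antisymmetric. Hence Assumption \ref{A1} gives
\[
Zx_o=\Theta_{oo}(\nabla_ok+\ell_o)-\Delta x_o,\qquad\Delta={\rm diag}(\kappa_1I_2,\kappa_2I_2)/2 .
\]
The function $k$ depends only on $x_o$ and $x_0$, and $\nabla_ok\cdot\Theta_{oo}\nabla_ok=0$. Therefore
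\begin{equation}\label{Zk2}
Zk=-\nabla_ok\cdot\Delta x_o+\nabla_ok\cdot\Theta_{oo}\ell_o+\nabla_0k\cdot Zx_0 .
\end{equation}
The last two terms are in $\cS^2$. The claim follows because $\nabla_oH_j\cdot\Delta x_o=\lambda H_j$ and $k-H_j\in\cS^2$.
\hfill$\Box$

Until the end of this section, assume that $\lambda_j>0$ for all $j$, and let $r$ be a positive multiple of three. We write $\lo$ for any term whose modulus is at most $C\E W^{r-1/4}$. For each $\epsilon>0$, such a term is at most $\epsilon\E W^r+C_\epsilon$.

\begin{definition}\label{D2}
A function $w$ is \emph{removable} if, for each $\epsilon>0$, there are a constant $C$ and a real function
\begin{equation}\label{corr}
v=v_0+\sum_jd_jk_j^{2r/3},\qquad v_0\in\cS^{2r-1/2},\quad d_j\ge0,
\end{equation}
such that $\E[W^{r-1}w]+\langle\G v\rangle\le\epsilon\E W^r+C$ in every regular state.
\end{definition}

Non-negative linear combinations of removable functions are removable.

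\begin{lemma}\label{L4}
The function $n_a$ is removable.
\end{lemma}

{\em Proof:}
For $0<\epsilon<1$, let
\[
g=\frac\epsilon\chi\int_{\epsilon e^{-1/\epsilon}}^{\epsilon}\frac{s}{n_a+tW}\,\frac{dt}{t}.
\]
The measure $\epsilon\,dt/t$ has mass one on this interval. Since $YW=0$, we may use (\ref{id1}) with $\mu=tW$. We have $n_a^2/(n_a+\mu)\ge n_a-\mu$ and $\int_0^\infty n_a(n_a+\mu)^{-2}d\mu\le1$. Hence
\begin{equation}\label{avg}
n_a\le Yg+\epsilon W+4\epsilon n_b+C_\epsilon h^2/W^2 .
\end{equation}
Also, $|\partial^\beta g|\le CW^{(1-|\beta|)/2}$, and $g$ is annihilated by the fields $Y_i$ of the other OPAs. So $v_0=-W^{r-1}g$, $Z_0v_0$ and $\nabla Yv_0$ all lie in $\cS^{2r-1}$. By Lemma \ref{L1},
\[
\langle\G v_0\rangle=-\E[W^{r-1}Yg]+\lo
\]
Lemmas \ref{L1} and \ref{L3} also give
\[
\langle\G k^{2r/3}\rangle=-\tfrac{2r}{3}\lambda\,\E H_j^{2r/3}+\lo
\]
By Young's inequality, $C_\epsilon W^{r-3}h^2\le\epsilon W^r+C_\epsilon'H_j^{2r/3}$. Multiply (\ref{avg}) by $W^{r-1}$ and take $v=v_0+d_jk^{2r/3}$ with $d_j$ large. Since $\epsilon$ is arbitrary, the claim follows.
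\hfill$\Box$

The next lemma contains the use of the uncertainty principle. It says that a strong pump cannot keep the signal near the vacuum.

\begin{lemma}\label{L5}
The function $n_be^{-2n_a}$ is removable.
\end{lemma}

{\em Proof:}
Let $W_0$ and $u$ be the functions $W$ and $Z_0a$ evaluated at $a=0$. Put $\tilde b=b/\sqrt{W_0}$ and $\tilde u=u/\sqrt{W_0}$. These functions are bounded, and their gradients and higher derivatives are $O(W_0^{-1/2})$. Given $\epsilon>0$, choose a smooth function $0\le\zeta(\tilde b)\le1$ which vanishes for $|\tilde b|^2\le\epsilon/2$ and equals one for $|\tilde b|^2\ge\epsilon$. Let $\sigma=\zeta(\tilde b)e^{-n_a}$. We have $n_b\le CW_0\zeta+\epsilon W_0$. Also, convolution with $\Gamma$ in the signal variables takes $2e^{-2n_a}$ to $e^{-n_a}$. Hence
\begin{equation}\label{hus}
\E[W^{r-1}n_be^{-2n_a}]\le\epsilon\E W^r+C\langle W_0^r\sigma\rangle+\lo
\end{equation}

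For fixed $\tilde b$ and $\tilde u$, let $\Phi_t$ be the flow of $\dot a=-2\chi\tilde ba^*+\tilde u$. Define
\[
\sigma_T=\frac1T\int_0^T\sigma\circ\Phi_t\,dt,\qquad g=\int_0^T\Big(1-\frac tT\Big)\sigma\circ\Phi_t\,dt .
\]
The derivative of $g$ along this flow is $\sigma_T-\sigma$. The functions $g$ and $\sigma_T$, and their derivatives in $\tilde b$ and $\tilde u$, are Schwartz functions of $a$, uniformly in these parameters. Furthermore,
\[
Za=\sqrt{W_0}\,(-2\chi\tilde ba^*+\tilde u)+(Z_0a-u).
\]
The functions $Z_0a-u$, $Z\tilde b$, $Z\tilde u$ and $Z\log W_0$, and all their derivatives, are bounded by polynomials in $|a|$. Thus $v_0=W_0^{r-1/2}g$ lies in $\cS^{2r-1}$ and
\begin{equation}\label{esc}
\langle\G v_0\rangle=-\langle W_0^r\sigma\rangle+\langle W_0^r\sigma_T\rangle+\lo
\end{equation}

The flow $\Phi_t$ is affine and preserves area. It expands one of two orthogonal directions at the rate $2\chi|\tilde b|$. Integrating in this direction first shows that
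\[
\int(\sigma\circ\Phi_t)(\sigma\circ\Phi_{t'})\,dx_a\le C\zeta^2e^{-2\chi|\tilde b||t-t'|}.
\]
Hence $\|\sigma_T\|_{L^2(dx_a)}\le C_\epsilon T^{-1/2}$. Every derivative of $\sigma_T$ of positive order in the other variables has $L^2$ norm $O(W_0^{-1/2})$, with a constant depending on $\epsilon$ and $T$. Lemma \ref{L1}(ii) therefore gives
\[
|\langle W_0^r\sigma_T\rangle|\le C_\epsilon T^{-1/2}\E W^r+\lo
\]
Choose $T$ large and add a multiple of (\ref{esc}) to (\ref{hus}).
\hfill$\Box$

\begin{lemma}\label{L6}
Let $\xi=\re(u^*b)$, where $u$ is a complex valued linear function of $x_0$. Then $\xi-|\xi|/3$ is removable.
\end{lemma}

{\em Proof:}
We first construct a function $g$, then bound its derivative along $Y$ pointwise, and finally estimate the quantization errors.

\emph{Construction.} Fix $0<\epsilon<1$ and let
\[
B=\frac{\xi+|\xi|}{3},\qquad\alpha=\frac{\xi+\sqrt{\xi^2+\epsilon^2W^2}}{3(n_b+\epsilon^2W)}\ge0 .
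\]
Since $|\xi|\le C\sqrt{n_bW}$, we have $|\alpha n_b-B|\le C\epsilon W$ with $C$ independent of $\epsilon$. Also, $|\partial^\beta\alpha|\le C_\epsilon W^{-|\beta|/2}$. For a large number $\Omega$, define
\[
\tau=\Big(1+\frac{k^2}{\Omega^2W^2}\Big)^{1/2},\qquad\mu_0=\Omega\tau^2,\qquad\mu_1=\Omega^2\tau\sqrt W .
\]
Thus $\mu_i\ge\Omega$ and $\mu_1^2=\Omega^3W\mu_0$. For $i=0,1$, put
\[
\psi_i=\int_{\mu_i}^\infty\frac{d\mu}{\mu(n_a+\mu)}=\frac{\log(1+n_a/\mu_i)}{n_a},\qquad
\varphi_i=\int_{\mu_i}^\infty\frac{d\mu}{\mu(n_a+\mu)^2},\qquad
\theta_i=\frac{n_a}{n_a+\mu_i},
\]
and let
\[
g=\frac1{4\chi}\Big[\alpha s(\psi_0-2\psi_1)+\tfrac43\re(u^*a^2)\psi_1\Big].
\]
A superscript $\flat$ on a vector field means that $\mu_0$ and $\mu_1$ are held fixed. Integrating (\ref{id1}) and (\ref{id2}) against $d\mu/\mu$ gives
\begin{equation}\label{Yg}
\begin{split}
Y^\flat g={}&-\alpha n_b(\theta_0-2\theta_1)-\tfrac43\xi\theta_1-\alpha h^2\varphi_0\\
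&+2\alpha h^2\varphi_1-\tfrac43h\im(u^*a^2)\varphi_1\\
&+\tfrac14\big(\alpha n_a^2+\chi^{-1}sY\alpha\big)(\psi_0-2\psi_1).
\end{split}
\end{equation}

\emph{Pointwise bound.} In the first line of (\ref{Yg}), the last term is non-positive, and replacing $\alpha n_b$ by $B$ costs at most $C\epsilon W$. Since $\xi-|\xi|/3=\frac43\xi-B$ and $\xi-|\xi|/3\le B$,
\begin{equation}\label{third}
\xi-\tfrac13|\xi|-B(\theta_0-2\theta_1)-\tfrac43\xi\theta_1
=\big(\xi-\tfrac13|\xi|\big)(1-\theta_1)-B(\theta_0-\theta_1)\le B(1-\theta_0).
\end{equation}
If $|k|\le\Omega W$, then $\mu_0\le2\Omega$, so $1-\theta_0\le2\Omega/(n_a+2\Omega)$. If $|k|>\Omega W$ and $\Omega$ is large, then $|k|\le C|h|\le Cn_a\sqrt W$. As $|k|\le CW^{3/2}$, this gives $\mu_0\le2k^2/(\Omega W^2)\le Cn_a/\Omega$, so $1-\theta_0\le C/\Omega$. Using $B\le C\sqrt{n_bW}$, and treating large and bounded $n_a$ separately, we obtain
\[
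B(1-\theta_0)\le\epsilon W+CW/\Omega+C_{\epsilon,\Omega}\,n_be^{-2n_a}.
\]

For the second line of (\ref{Yg}), note that
\[
|h|\le C(|k|+W)\le C\mu_1\sqrt W/\Omega,\qquad\varphi_1\le1/(2\mu_1^2),\qquad n_a\varphi_1\le1/(4\mu_1).
\]
This line is therefore at most $C_\epsilon W/\Omega$.

For the third line, $\alpha$ depends only on $b$, $x_0$ and $W$, so $|sY\alpha|\le C_\epsilon n_a^2$. For large $\Omega$ we have $n_a\le\Omega^3W$, and then $\mu_1^2=\Omega^3W\mu_0$ implies
\[
\frac12\le\frac{1+n_a/\mu_0}{(1+n_a/\mu_1)^2}\le1+\frac{\Omega^3W}{n_a}.
\]
The logarithm of the middle expression is $n_a(\psi_0-2\psi_1)$. Hence the third line is at most $C_\epsilon(n_a+\sqrt{\Omega^3Wn_a})\le\epsilon W+C_{\epsilon,\Omega}n_a$. Altogether,
\begin{equation}\label{point}
\xi-\tfrac13|\xi|+Y^\flat g\le(C\epsilon+C_\epsilon/\Omega)W+C_{\epsilon,\Omega}\big(n_a+n_be^{-2n_a}\big).
\end{equation}

\emph{Quantization errors.} The gradient of $k/W$ lies in $\cS^0$. So all derivatives of $\log\mu_i$ of positive order are $O(\Omega^{-1}+W^{-1/2})$. Write $t=k/(\Omega W)$. By (\ref{Zk}), $Zt=te_1+e_2$ with $e_1,e_2\in\cS^0$. Since $Z\log\tau=t(1+t^2)^{-1}Zt$, it follows that $Z\log\mu_i\in\cS^0$.

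Both $g$ and $Y^\flat g$ are sums of products $cF$ and their complex conjugates. Here $F$ is one of
\[
a^2\psi_i,\quad n_a\psi_i,\quad\theta_i,\quad a^4\varphi_i,\quad n_a^2\varphi_i,
\]
and $|\partial^\beta c|\le C_\epsilon W^{(m-|\beta|)/2}$, with $m=1$ for $g$ and $m=2$ for $Y^\flat g$. Each $F$ is a fixed smooth function of $a'=a/\sqrt{\mu_i}$, whose derivatives of order $l\ge0$ in $a'$ are $O((1+|a'|)^{-l}\log(2+|a'|))$. Differentiation in $\log\mu_i$ removes the logarithm, because it takes $\psi_i$ to $-(n_a+\mu_i)^{-1}$ and $\varphi_i$ to $-(n_a+\mu_i)^{-2}$. By the chain rule, $F=O(W^{1/4})$ and all derivatives of $F$ in $x$ of positive order are $O(\Omega^{-1/2}+W^{-1/2})$. The constants here do not depend on $\Omega$.

Consequently, $g\in\cS^{3/2}$. Moreover, $Z_0^\flat g$, $\nabla Y^\flat g$ and all of their derivatives are $O(\Omega^{-1/2}W+W^{3/4})$, with constants independent of $\Omega$. The fields $Y_i^\flat$ of the other OPAs annihilate $g$, so
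\[
Zg-Y^\flat g-Z_0^\flat g=\sum_{i=0,1}\frac{\partial g}{\partial\log\mu_i}\,Z\log\mu_i\in\cS^1 .
\]
Thus $v_0=W^{r-1}g\in\cS^{2r-1/2}$, and Lemma \ref{L1} gives
\[
\langle\G v_0\rangle\le\E[W^{r-1}Y^\flat g]+C_\epsilon\Omega^{-1/2}\E W^r+\lo
\]
Combine this with (\ref{point}). Choose $\epsilon$ small and then $\Omega$ large. Finally, remove the last term of (\ref{point}) by Lemmas \ref{L4} and \ref{L5}.
\hfill$\Box$

\noindent
{\em Proof of Theorem \ref{T1}.}
At points where all $a_j$ vanish, (\ref{sector}) and completion of squares give $ZW\le y^T\Psi y+C\sqrt W$. Since $ZW=Z_0W$ has gradient $O(\sqrt W)$, at a general point
\[
ZW\le y^T\Psi y+C\sqrt W\Big(1+\sum_j|a_j|\Big).
\]
Write $y^T\Psi y=q(y)+\sum_j\xi_j$, where $q$ comes from the diagonal blocks and $\xi_j=2x_{b_j}^T\Psi_{b_j0}x_0$. Reversing the sign of $b_j$ reverses $\xi_j$ and leaves the other terms unchanged. So $\Psi_{1/3}<0$ implies $q(y)+\frac13\sum_j|\xi_j|\le-c|y|^2$ for some $c>0$. Hence there is an $\eta>0$ such that
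\[
ZW\le-\eta W+C+w,\qquad w=C\sum_j|a_j|^2+\sum_j\big(\xi_j-\tfrac13|\xi_j|\big).
\]
By Lemmas \ref{L4} and \ref{L6}, $w$ is removable. Take $v$ from Definition \ref{D2} with $\epsilon=\eta/4$, and let $V=W^r+rv$. Lemma \ref{L1} gives $\langle\G W^r\rangle=r\E[W^{r-1}ZW]+\lo$, and so
\[
\langle\G V\rangle\le-\tfrac12r\eta\,\E W^r+C .
\]
The exponent $2r/3$ in (\ref{corr}) is even. Therefore Lemma \ref{L1} also gives
\[
\tfrac12\E W^r-C\le\langle V\rangle\le C\E W^r .
\]
Lemma \ref{L2} and Gronwall's inequality now yield (\ref{moments}) for regular states when $r$ is a multiple of three.

To treat the other cases, let $\mathcal T_t$ be the Heisenberg semigroup and let $X=\min\{\Lambda,l\}$. We have shown that $\mathcal T_t(X^r)\le c_1e^{-c_2t}\Lambda^r+c_3$ in the sense of quadratic forms. For $0<\vartheta\le1$, the operator Jensen inequality \cite{Choi} and operator monotonicity of the power $\vartheta$ \cite{Kato} give
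\[
\mathcal T_t(X^{r\vartheta})\le\mathcal T_t(X^r)^\vartheta\le c_1^\vartheta e^{-\vartheta c_2t}\Lambda^{r\vartheta}+c_3^\vartheta .
\]
Letting $l\to\infty$ proves (\ref{moments}) for every positive exponent and every state. The exponent one gives the estimate in Definition \ref{D1}.
\hfill$\Box$

\section{Exact Robust Stability Analysis of Optical Parametric Amplifier Systems}
We now consider the usual coherent feedback arrangement, in which the network is attached at the signal frequency and each pump is a driven resonant mode. Specifically, we suppose that for each $j$ and a fixed weight $e\ge0$,
\begin{equation}\label{iso}
A_{b_jb_j}=-\tfrac12\kappa_{2j}I_2,\qquad E_jx=\begin{bmatrix}x_{a_j}\\ e\,x_{b_j}\end{bmatrix},\qquad\text{no block of $A$ joins $b_j$ to another mode.}
\end{equation}
No further condition is placed on the signal modes or on their coupling to $x_0$.

\begin{theorem}\label{T2}
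Suppose that Assumption \ref{A1} and (\ref{iso}) hold. Then the system (\ref{sys}) is robustly mean square stable if and only if
\begin{enumerate}
\item $2\kappa_{1j}+\kappa_{2j}>0$ for all $j$;
\item $A_{00}$ is Hurwitz;
\item $\kappa_{2j}>2e^2/\gamma$ for all $j$.
\end{enumerate}
If one of these conditions fails, then the estimate in Definition \ref{D1} fails for a single quadratic perturbation $f\in\mathcal W$.
\end{theorem}

For the necessity, we start the system in the coherent state centered at $R\bar x$, fix a time $T$, and let $R\to\infty$. The constants in $O(\cdot)$ and $o(\cdot)$ may depend on $T$. We define $W$ using $P=I$. By Lemma \ref{L2}, $\E_tW^m=O(R^{2m})$ on $[0,T]$ for every $m\geq0$. The following lemma needs no sign condition on $\lambda$.

\begin{lemma}\label{L7}
Fix an OPA and let $\bar k(t)=e^{-\lambda t}R^3H_j(\bar x)$. Then $\E_t(H_j-\bar k(t))^2=O(R^5)$ on $[0,T]$. If $H_j(\bar x)=0$, then $\int_0^T\E_tn_a\,dt=o(R^2)$.
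\end{lemma}

{\em Proof:}
Lemmas \ref{L1} and \ref{L3} give
\[
\frac{d}{dt}\langle(k-\bar k)^2\rangle=-2\lambda\langle(k-\bar k)^2\rangle+O(R^5),
\]
and the initial value is $O(R^4)$. The first claim follows from Lemma \ref{L1}(i) and $k-H_j\in\cS^2$.

If $H_j(\bar x)=0$, then $\E_th^2=O(R^5)$. Since $h^2/W^2\le C|h|^{2/3}$, we obtain $\E_t[h^2/W^2]=O(R^{5/3})$. The function $g$ in (\ref{avg}) satisfies $\langle g\rangle=O(R)$ and $\frac{d}{dt}\langle g\rangle=\E_tYg+O(R)$. Integrating (\ref{avg}) gives $\limsup R^{-2}\int_0^T\E_tn_a\,dt\le C\epsilon$, where $C$ does not depend on $\epsilon$.
\hfill$\Box$

\noindent
{\em Proof of Theorem \ref{T2}.}
Under (\ref{iso}), the matrix $\Psi$ is block diagonal with blocks
\[
A_{00}^TP_0+P_0A_{00}\qquad\text{and}\qquad(-\pi_j\kappa_{2j}+e^2\pi_j^2+e^2\gamma^{-2})I_2 .
\]
Conditions 2) and 3) make these negative definite for $\pi_j=1/\gamma$ and a suitable $P_0$. Sufficiency then follows from Theorem \ref{T1}.

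The estimate in Definition \ref{D1} implies that
\begin{equation}\label{decay}
\lim_{T\to\infty}\ \limsup_{R\to\infty}R^{-2}\E_T|x|^2=0
\end{equation}
for every $\bar x$. We contradict (\ref{decay}) in each of three cases.

\emph{Condition 1) fails.} Take $f=0$ and $H_j(\bar x)\ne0$, where $\lambda_j\le0$. By Lemma \ref{L7} and Chebyshev's inequality, $|H_j|\ge R^3|H_j(\bar x)|/2$ at time $T$ with Husimi probability tending to one. Since $|H_j|\le C|x|^3$, this contradicts (\ref{decay}).

\emph{Condition 2) fails.} Take $f=0$, and let only the component $\bar x_0$ of $\bar x$ be nonzero. We have
\[
\frac{d}{dt}\langle x_0\rangle=A_{00}\langle x_0\rangle+\sum_jA_{0a_j}\langle x_{a_j}\rangle+O(1).
\]
By Lemma \ref{L7}, $R^{-1}\langle x_0\rangle_T\to e^{A_{00}T}\bar x_0$. For a suitable $\bar x_0$, this does not tend to zero as $T\to\infty$.

\emph{Condition 3) fails.} Fix an OPA with $\kappa_2\le2e^2/\gamma$. Let $\bar x$ have $b=1$ and all other components zero, and set the other perturbations to zero. Put $J=n_a+2n_b$. It suffices to show that
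\begin{equation}\label{keep}
\langle J\rangle_T\ge2R^2-o(R^2).
\end{equation}
If $\kappa_2\le0$, take $f=0$. Then $ZJ\ge-C(1+|a|)\sqrt W$, and (\ref{keep}) follows from Lemma \ref{L7}.

If $\kappa_2>0$, take the perturbation $\frac12\kappa_2\im b^2$, which is admissible because $\kappa_2\le2e^2/\gamma$. Then $Z_0b=-\imath\kappa_2\im b+\text{const}$, so
\begin{equation}\label{ZJ}
ZJ\ge-4\kappa_2(\im b)^2-C(1+|a|)\sqrt W .
\end{equation}
We must show that the pump stays close to the real axis, despite the signal pulses. Define
\[
D=(\im a^2)^2+4(n_a+n_b)(\im b)^2,\qquad U=k^2+D,\qquad\omega=(1+|a|)W^{3/2}.
\]
Using $n_b\im a^2=s\im b+h\re b$, we find
\[
YD=8\chi\im b\,(n_b\im a^2-s\im b)=4\chi h\im b^2 .
\]
Also, $|\im b^2|\le\sqrt D$. The term $-\imath\kappa_2\im b$ in $Z_0b$ does not increase $D$, so $Z_0D\le C\omega$. By (\ref{iso}), every term of $Q$ contains a signal quadrature. Hence the definition of $k$ and (\ref{Zk2}) give
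\[
|h|+|Zk|\le C\big(|k|+\sqrt D+(1+|a|)\sqrt W\big).
\]
It follows that $ZU\le CU+C\omega$.

Each of $U$ and $ZU$ is a multiple of $H_j^2$ plus a polynomial of degree at most five. So all of their derivatives of order at least two are $O(\omega)$. Lemma \ref{L1} therefore gives
\[
\frac{d}{dt}\langle U\rangle\le C\langle U\rangle+C\E_t\omega,\qquad\E_tU\le\langle U\rangle+C\E_t\omega .
\]
Initially $\langle U\rangle=O(R^3)$, and Lemma \ref{L7} shows that $\int_0^T\E_t\omega\,dt=o(R^4)$. By Gronwall's inequality, $\int_0^T\E_tU\,dt=o(R^4)$. Since $U\ge4(\im b)^4$, we obtain $\int_0^T\E_t(\im b)^2dt=o(R^2)$. Integrating (\ref{ZJ}) proves (\ref{keep}).
\hfill$\Box$

The cases $e=1$ and $e=0$ of Theorem \ref{T2} give the stability region of the OPA considered in \cite{P13}.

\begin{corollary}\label{C1}
Consider a single OPA with no further modes, $M=0$, $L=(\sqrt{\kappa_1}\,a,\sqrt{\kappa_2}\,b)^T$, $\kappa_1\ge0$, $\kappa_2>0$, $\chi>0$ and arbitrary drives. If the perturbation acts on both modes, with $E_1=I$, then the system is robustly mean square stable if and only if $\gamma>2/\kappa_2$. If the perturbation acts on the signal mode only, then the system is robustly mean square stable for every $\gamma>0$.
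\end{corollary}

For comparison, the condition in \cite{P13} is $\gamma>4/\min\{\kappa_1,\kappa_2\}$, where the sector must also contain the cubic term and is valid only for bounded fields. Without the crystal, squeezing the signal mode destroys stability as soon as $\gamma\le2/\kappa_1$. Theorem \ref{T2} also shows that the crystal stabilizes a phase insensitive net gain $-\kappa_1$ in the signal mode precisely when this gain is less than $\kappa_2/2$.

We finally consider a network attached to the pump.

\begin{corollary}\label{C2}
Let $p=1$ and $E_1=0$, and let Assumption \ref{A1} hold. Suppose that $A_{bb}+A_{bb}^T=-\kappa_2I_2$, that $2\kappa_1+\kappa_2>0$, and that $A_{00}$ is Hurwitz. If
\begin{equation}\label{nine}
\big\|A_{b0}(sI-A_{00})^{-1}A_{0b}\big\|_\infty<9\cdot\frac{\kappa_2}{2},
\end{equation}
then the system is mean square stable and satisfies (\ref{moments}).
\end{corollary}

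{\em Proof:}
Let $\pi_1=\kappa_2/2$. Apply the strict bounded real lemma \cite{ZDG} to $(A_{00},\frac13A_{0b},\frac13A_{b0})$. This gives $P_0>0$ such that
\[
2x_0^TP_0\big(A_{00}x_0+\tfrac13A_{0b}x_b\big)+\big|\tfrac13A_{b0}x_0\big|^2-\pi_1^2|x_b|^2
\]
is negative definite. This form exceeds $y^T\Psi_{1/3}y$ by $|\pi_1x_b-\frac13A_{b0}x_0|^2$. Hence Theorem \ref{T1} applies.
\hfill$\Box$

The ordinary small gain theorem requires the bound $\kappa_2/2$ in (\ref{nine}), and this bound cannot be increased for the mean field equations. To see this, take the undriven OPA of Corollary \ref{C1} and add a mode $c$ with decay rate $\kappa_3>0$. Couple it to the pump through the Hamiltonian $\imath\varepsilon(b^*c^*-bc)$. The loop transfer function is then $\varepsilon^2(s+\kappa_3/2)^{-1}I_2$. The subspace $a=0$ is invariant for the mean field equations, and it contains exponentially growing solutions whenever $4\varepsilon^2>\kappa_2\kappa_3$. However, for
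\[
\kappa_2\kappa_3<4\varepsilon^2<9\kappa_2\kappa_3
\]
and every $\chi>0$, Corollary \ref{C2} shows that the quantum system is globally mean square stable. A semi-classical test for global stability therefore gives the wrong answer throughout this range.

\section{Conclusions}
We have obtained a global robust stability condition for networks of OPAs satisfying Assumption \ref{A1}, without linearizing or saturating their cubic Hamiltonians. When $2\kappa_1+\kappa_2>0$, the signal modes drop out of the condition, and quantum fluctuations reduce the effective couplings of the pumps by at least a factor of three. For resonant pumps with no linear couplings, and perturbations acting on the OPA modes, the condition is exact. It remains open whether the factor of three can be increased, and what the exact condition is when two OPAs are directly coupled.

\begin{thebibliography}{99}
\bibitem{GJ09} J. Gough and M. R. James, ``The series product and its application to quantum feedforward and feedback networks,'' \emph{IEEE Trans. Automat. Control}, vol. 54, pp. 2530--2544, 2009.
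\bibitem{PUJ} I. R. Petersen, V. Ugrinovskii, and M. R. James, ``Robust stability of uncertain quantum systems,'' arXiv:1203.2676, 2012.
\bibitem{JPU} M. R. James, I. R. Petersen, and V. Ugrinovskii, ``A Popov stability condition for uncertain linear quantum systems,'' arXiv:1303.1654, 2013.
\bibitem{PKerr} I. R. Petersen, ``Quantum Popov robust stability analysis of an optical cavity containing a saturated Kerr medium,'' arXiv:1304.5384, 2013.
\bibitem{SVP} A. Kh. Sichani, I. G. Vladimirov, and I. R. Petersen, ``Robust mean square stability of open quantum stochastic systems with Hamiltonian perturbations in a Weyl quantization form,'' arXiv:1503.02122, 2015.
\bibitem{P13} I. R. Petersen, ``Robust stability analysis of an optical parametric amplifier quantum system,'' arXiv:1303.6025, 2013.
\bibitem{GW09} J. E. Gough and S. Wildfeuer, ``Enhancement of field squeezing using coherent feedback,'' \emph{Phys. Rev. A}, vol. 80, 042107, 2009.
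\bibitem{VR76} S. Ya. Vyshkind and M. I. Rabinovich, ``The phase stochastization mechanism and the structure of wave turbulence in dissipative media,'' \emph{Sov. Phys. JETP}, vol. 44, pp. 292--299, 1976.
\bibitem{HP90} D. W. Hughes and M. R. E. Proctor, ``Chaos and the effect of noise in a model of three-wave mode coupling,'' \emph{Physica D}, vol. 46, pp. 163--176, 1990.
\bibitem{SH90} E. Stone and P. Holmes, ``Random perturbations of heteroclinic attractors,'' \emph{SIAM J. Appl. Math.}, vol. 50, pp. 726--743, 1990.
\bibitem{HM09} M. Hairer and J. C. Mattingly, ``Slow energy dissipation in anharmonic oscillator chains,'' \emph{Comm. Pure Appl. Math.}, vol. 62, pp. 999--1032, 2009.
\bibitem{BL24} J. Bedrossian and K. Liss, ``Stationary measures for stochastic differential equations with degenerate damping,'' \emph{Probab. Theory Related Fields}, vol. 189, 2024.
\bibitem{CP94} Y. Colin de Verdi\`ere and B. Parisse, ``\'Equilibre instable en r\'egime semi-classique I: concentration microlocale,'' \emph{Comm. Partial Differential Equations}, vol. 19, pp. 1535--1563, 1994.
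\bibitem{BZ04} N. Burq and M. Zworski, ``Geometric control in the presence of a black box,'' \emph{J. Amer. Math. Soc.}, vol. 17, pp. 443--471, 2004.
\bibitem{GMR24} P. Gondolf, T. M\"obus, and C. Rouz\'e, ``Energy preserving evolutions over bosonic systems,'' \emph{Quantum}, vol. 8, 1551, 2024.
\bibitem{RRS} R. Robin, P. Rouchon, and L.-A. Sellem, ``Convergence of bipartite open quantum systems stabilized by reservoir engineering,'' arXiv:2311.10037, 2023.
\bibitem{Zw} M. Zworski, \emph{Semiclassical Analysis}. American Mathematical Society, 2012.
\bibitem{Choi} M.-D. Choi, ``A Schwarz inequality for positive linear maps on $C^*$-algebras,'' \emph{Illinois J. Math.}, vol. 18, pp. 565--574, 1974.
\bibitem{Kato} T. Kato, ``Notes on some inequalities for linear operators,'' \emph{Math. Ann.}, vol. 125, pp. 208--212, 1952.
\bibitem{ZDG} K. Zhou, J. C. Doyle, and K. Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.
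\end{thebibliography}

\end{document}
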